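# The Deterministic Query Complexity of Finite Games with Quasi-Nonexpansive Best Responses Is of Order √N

Claude

*Autonomous unpublished manuscript*

**Abstract:** Phairatchatniyom et al. (Mathematics 2019) applied an inertial viscosity algorithm to games whose best-response mapping is quasi-nonexpansive. We determine how far this application can be improved for finite $N$-player games in mixed strategies. If $n+1\le\sqrt N/100$, then every deterministic algorithm with $n$ best-response queries has worst-case squared distance at least of order $N/(n+1)$ from the equilibria. The same bound holds for randomized algorithms when $N$ exceeds a constant multiple of $(n+1)^3\log(n+1)$. Conversely, with the uniform profile as anchor and suitable parameters, the inertial viscosity algorithm attains this rate, provided that its split constraints keep the iterates in the strategy set and exclude no equilibrium. With another choice of weights, it finds an exact equilibrium in $O(\sqrt N)$ steps. All bounds are independent of the number of strategies and of the pay-offs.

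**Keywords:** Nash equilibrium; multi-valued quasi-nonexpansive mapping; split variational inclusion problem; inertial algorithm; lower bound

**MSC:** 47H09; 47J25; 68Q17; 91A10

## 1. Introduction

The *Nash equilibrium problem* **(NEP)** for finite games goes back to Nash [1]. Player $i\in\{1,\dots,N\}$ has a finite set $E_i$ of pure strategies and chooses a point of the probability simplex $S_i\subset\mathbb R^{E_i}$. We regard $S=S_1\times\dots\times S_N$ as a subset of the Euclidean space $H_1=\prod_i\mathbb R^{E_i}$. If $Tx$ is the set of profiles in which every player responds optimally to $x$, then the problem reads:
$$\text{Find }p\in S\text{ such that }p\in Tp.\tag{1}$$
Its solution set $F(T)$ is nonempty and closed.

For general games this problem is expensive. Babichenko [2] showed that even an approximate well-supported equilibrium requires a number of pay-off queries exponential in $N$. Goldberg and Marmolejo-Cossío [3] studied best-response queries, and their upper bound for general games is also exponential in $N$.

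Metric assumptions on $T$ allow the use of fixed point iterations. For a single-valued nonexpansive mapping, Halpern [4] introduced the scheme
$$x_{n+1}=\alpha_nq+(1-\alpha_n)Tx_n,$$
and Moudafi [5] replaced the anchor $q$ by a viscosity term $f(x_n)$. Sabach and Shtern [6] and Lieder [7] obtained $\|x_n-Tx_n\|=O(1/n)$, and Park and Ryu [8] proved a matching lower bound. These estimates concern the residual and do not control the distance to $F(T)$. For multi-valued contractions, Vlatakis-Gkaragkounis and Xiong [9] recently proved CLS-completeness in a model where the metric is part of the input.

Shehu and Agbebaku [10] combined a multi-valued fixed point problem with the *split variational inclusion problem* **(SVIP)**, whose solution set is
$$\Omega=\{x\in H_1:0\in B_1x,\ 0\in B_2Ax\}.$$
Here $A$ is a bounded linear operator from $H_1$ into a Hilbert space $H_2$, and $B_1,B_2$ are maximal monotone, with resolvents $J_\lambda^{B_1},J_\lambda^{B_2}$. In 2019, Phairatchatniyom et al. [11] added an inertial step:
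$$\begin{cases}y_n=x_n+\theta_n(x_n-x_{n-1}),\\ u_n=J_\lambda^{B_1}\big(y_n+\gamma_nA^*(J_\lambda^{B_2}-I)Ay_n\big),\\ z_n=\xi v_n+(1-\xi)u_n,\quad v_n\in Tx_n,\\ x_{n+1}=\alpha_nf_n(x_n)+\beta_nx_n+\delta_nz_n.\end{cases}\tag{2}$$
Their Theorem 3 asserts convergence to a Nash equilibrium when $T$ is quasi-nonexpansive. It gives no rate, and it leaves open whether inertia accelerates the method.

In this paper, we answer both questions for finite games. Theorem 1 gives a lower bound of order $N/n$ for the squared distance after $n$ queries. It covers all deterministic algorithms for $n$ up to a multiple of $\sqrt N$, and randomized algorithms in a shorter range. Under conditions (A1)–(A4) below, Theorems 2 and 3 show that suitable weights $\alpha_n$ make (2) attain this order, or find an exact equilibrium in $O(\sqrt N)$ steps. To our knowledge, neither the lower nor the upper bounds were known for this class. As applications, we show that inertia gains at most a constant factor in the worst case, while an anchor at a pure profile can destroy every uniform rate.

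## 2. Preliminaries

We first fix the class of games and the model of computation.

Write $x(i,a)$ for the probability that player $i$ assigns to $a\in E_i$. The vertices of $S$ are the *pure profiles*. Expected pay-offs are affine in each player's strategy, so $Tx$ is a face of $S$. In particular, $Tx$ is the convex hull of its pure profiles. A game is a *polymatrix game* if the pay-off of each pure strategy is an affine function of the other players' profile.

**Definition 1.** The class $\mathcal G_N$ consists of the finite $N$-player games for which $T$ is *quasi-nonexpansive*, that is,
$$\widehat H(Tx,Tp)\le\|x-p\|\quad\text{for all }x\in S,\ p\in F(T),$$
where $\widehat H$ is the Hausdorff metric.

**Definition 2.** A *deterministic algorithm with $n$ queries* knows the sets $E_i$ but not the pay-offs. It adaptively chooses $x^1,\dots,x^n\in S$, receives the whole set $Tx^s$ after choosing $x^s$, and outputs a point $x^{n+1}\in S$. A *randomized algorithm* is a random choice of a deterministic one.

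In (2), we take $\lambda>0$, $\xi,\tau_n\in(0,1)$ and
$$\gamma_n=\tau_n\frac{\|(J_\lambda^{B_2}-I)Ay_n\|^2}{\|A^*(J_\lambda^{B_2}-I)Ay_n\|^2},$$
with $\gamma_n=0$ if the denominator vanishes.

**Lemma 1** ([11], (19)–(22))**.** *For every $q\in\Omega$, we have $\|u_n-q\|\le\|y_n-q\|$.*

The next lemma is the usual variance identity.

**Lemma 2.** *If $h=\sum_k\pi_ka_k$ is a finite convex combination in a Hilbert space, then*
$$\|h\|^2=\sum_k\pi_k\|a_k\|^2-\sum_k\pi_k\|a_k-h\|^2.$$

## 3. The Main Results

We begin with the lower bound, for which $E_i=\{0,1\}$ suffices. Identify a profile with the vector $x\in[0,1]^N$ of probabilities of strategy 1. In Lemma 3 and the proof of Theorem 1, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ refer to $\mathbb R^N$, so that $\|x-x'\|^2=2|x-x'|^2$.

Let $K\ge3$, let $G_1,\dots,G_K$ be disjoint sets of $m\ge1$ players each, and let $p$ be the indicator vector of their union. Given $c_1,\dots,c_K\in\mathbb R^N$, put $\psi_l(x)=\langle\mathbf 1_{G_l}-c_l,x\rangle$. For $3\le j\le K$, put
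$$I_j=\{l:j-2\le l\le K,\ l\ne j\},\qquad C_j=\sum_{l\in I_j}c_l,\qquad\varphi_j=\sum_{l\in I_j}\psi_l.$$

**Lemma 3.** *Suppose that, for $3\le j\le K$,*
$$C_j\text{ vanishes on }G_l\text{ for all }l\notin I_j,\qquad |C_j|^2<m/2.\tag{3}$$
*Let strategy 0 pay zero to every player. Let strategy 1 pay $1$ to the players in $G_1\cup G_2$, pay $\varphi_j(x)-m/4$ to those in $G_j$ for $j\ge3$, and pay $-1$ to all others. This is a polymatrix game in $\mathcal G_N$ with $F(T)=Tp=\{p\}$, and*
$$\varphi_j(x)\le m/4\quad\Longrightarrow\quad|x-p|^2>(K-j+1)m.\tag{4}$$

**Proof.** By (3), the linear function $\varphi_j$ does not involve the coordinates in $G_j$. Hence the pay-offs define a polymatrix game.

Put $u=\sum_{l\in I_j}\mathbf 1_{G_l}-C_j$. Exactly $j-2$ indices lie outside $I_j$, so (3) gives $|p-u|^2=(j-2)m+|C_j|^2$. Therefore
$$\begin{aligned}|x-p|^2&\ge2\langle u,p-x\rangle-|u|^2\\&=|p|^2-|p-u|^2-2\varphi_j(x)\\&>(K-j+2)m-m/2-2\varphi_j(x),\end{aligned}$$
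which proves (4).

Let $w\ne p$ be a pure profile in $Tx$. It can differ from $p$ only on $G_3\cup\dots\cup G_K$. If $G_j$ is the first group on which it differs, then $\varphi_j(x)\le m/4$, and so
$$|w-p|^2\le(K-j+1)m<|x-p|^2.$$
Thus $Tp=\{p\}$. By convexity, $|v-p|<|x-p|$ whenever $x\ne p$ and $v\in Tx$. Hence $p$ is the only equilibrium and $T$ is quasi-nonexpansive. □

**Theorem 1.** *The following statements hold.*

(a) *Let $n\ge0$ and $N\ge10^4(n+1)^2$. For every deterministic algorithm with $n$ queries, there is a two-strategy polymatrix game in $\mathcal G_N$, with $F(T)=Tp=\{p\}$, on which*
$$\|x^{n+1}-p\|^2>\frac{N}{10^4(n+1)}.\tag{5}$$

(b) *Let $n\ge1$ and $N\ge10^6(n+1)^3\log(n+1)$. For every randomized algorithm with $n$ queries, there is such a game on which* (5) *holds with probability at least $1/2$.*

**Proof.** Set
$$K=3(n+1),\qquad m=\Big\lfloor\frac{N}{10^4(n+1)^2}\Big\rfloor\ge\frac{N}{2\cdot10^4(n+1)^2}.$$
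We use the games of Lemma 3. It suffices to obtain
$$\varphi_{2n+3}(x^{n+1})\le m/4,\tag{6}$$
because (4) then gives $\|x^{n+1}-p\|^2>2(n+1)m$, which implies (5).

**(a)** We build the game while the algorithm runs, following the resisting oracle method of Nemirovsky and Yudin [12]. Players are selected by a greedy averaging argument of the kind used by Jones [13].

Fix three disjoint pools of $226K^2m$ players each, numbered modulo 3. This is possible because $678K^2m\le N$. Put $s(l)=\min\{\lceil l/2\rceil,n+1\}$. The groups are chosen in increasing order. The group $G_l$ is taken from pool $l$ modulo 3, immediately after $x^{s(l)}$ is announced.

The members of $G_l$ are chosen one at a time, and each receives a *correction vector*. At a given choice, let $Z$ be the sum of all earlier corrections, from all groups, and let $R$ be the set of unused players in the current pool. Restrict $x^1,\dots,x^{s(l)}$ to $R$, extend them by zero, and let $\Pi$ be the orthogonal projection onto their span. Choose $a\in R$ minimizing $|Z+\Pi e_a|$, where $e_a$ is the coordinate vector. The correction of $a$ is $\Pi e_a$, and $c_l$ is the sum of the corrections of the members of $G_l$.

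The vector $e_a-\Pi e_a$ is supported in $R$ and orthogonal to the restricted queries. Hence
$$\psi_l(x^s)=0\quad\text{for all }s\le s(l).\tag{7}$$

First, we verify (3). The vector $c_l$ vanishes on $G_{l'}$ if $l'<l$ or $l'\not\equiv l\pmod3$. One of these alternatives holds whenever $l\in I_j$ and $l'\notin I_j$. This proves the first part of (3).

For the second part, note that $\#R\ge225K^2m$ and $\operatorname{tr}\Pi\le K$. The average of $|Z+\Pi e_a|^2-|Z|^2$ over $a\in R$ equals
$$\frac{2\langle\Pi Z,\mathbf 1_R\rangle+\operatorname{tr}\Pi}{\#R}\le\frac{2|Z|}{15K\sqrt m}+\frac1{225Km}.$$
If $|Z|\le\sqrt m/6$, this is at most $1/(45K)+1/(225K)<1/(36K)$. There are $Km$ choices in total, so induction gives $|Z|^2\le m/36$ throughout. With $Z_l=c_1+\dots+c_l$ and $Z_0=0$, we have
$$C_j=Z_K-Z_j+Z_{j-1}-Z_{j-3}.$$
Thus $|C_j|^2\le16m/36<m/2$.

Next, we specify the answer to $x^s$ for $s\le n$. At that moment $G_1,\dots,G_{2s}$ have been chosen. For their members, we report the best responses given by Lemma 3, omitting all terms $\psi_l$ with $l>2s$. For every other player, we report $\{0\}$.

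These answers are correct in the final game. Indeed, the omitted terms vanish by (7). If $j\ge2s+1$, then every $l\in I_j$ satisfies $l\ge2s-1$, so (7) gives $\varphi_j(x^s)=0$. Hence 0 is the only best response in $G_j$. The same argument with $s=n+1$ gives $\varphi_{2n+3}(x^{n+1})=0$, which proves (6).

**(b)** By Yao's averaging principle [14], it suffices to give a random game on which every deterministic algorithm satisfies (6) with probability at least $1/2$.

Take $Km$ disjoint blocks of $21K+1$ players and arrange them in $K$ families of $m$ blocks. Select one player uniformly and independently from each block. Let $G_l$ consist of the selected players of family $l$. Let $c_l$ equal $\eta=1/(7K)$ on the other players of that family, and zero elsewhere. Then $C_j$ vanishes on all groups and $|C_j|^2\le21K^2m\eta^2=3m/7$, so (3) holds.

Fix $x\in[0,1]^N$. A block with coordinate sum $t$ and selected player $a$ contributes $X=(1+\eta)x(a)-\eta t$ to $\psi_l(x)$. Convexity and $e^{1+\eta}-1\le3$ give
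$$\mathbb E\,e^X\le e^{-\eta t}\Big(1+\frac{3t}{21K+1}\Big)\le1.$$
By independence and Markov's inequality,
$$\mathbb P\{\varphi_j(x)\ge m/4\}\le e^{-m/4}.\tag{8}$$

Call $s\in\{1,\dots,n+1\}$ *good* if $\varphi_j(x^s)<m/4$ for all $2s+1\le j\le K$. Fix $s$, condition on $G_1,\dots,G_{2s-2}$, and consider the outcomes in which every $r<s$ is good.

In the answer to $x^r$, all players outside $G_1\cup\dots\cup G_{2r}$ have the unique best response 0. For $3\le j\le2r$, the value $\varphi_j(x^r)$ is the sum of a number determined by $x^r$ and the conditioning, and the number $\sum_{l\ge2s-1}\psi_l(x^r)$. The latter does not depend on $j$. Given $x^r$, the answer is therefore determined by the position of one real number relative to at most $K$ known thresholds. This leaves at most $2K+1$ possible answers.

Consequently, $x^s$ belongs to a list of at most $(2K+1)^n$ points which depends only on $G_1,\dots,G_{2s-2}$. The functions $\varphi_j$ with $j\ge2s+1$ are independent of these groups. We apply (8) to each point of the list and sum over the first index that is not good. The probability that such an index exists is at most
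$$(n+1)K(2K+1)^ne^{-m/4}\le\tfrac12(6n+7)^{n+2}e^{-m/4}\le\tfrac12,$$
since $m\ge50(n+1)\log(n+1)\ge4(n+2)\log(6n+7)$. If $n+1$ is good, then (6) holds. □

We turn to the upper bounds, where the finite sets $E_i$ are arbitrary. For $0<\nu\le1$, let
$$S^\nu=\{q\in S:|q(i,a)-q(i,a')|\le1-\nu\text{ for all }i\text{ and }a,a'\in E_i\}.$$
The uniform profile belongs to $S^1$. Every profile in which no player uses a pure strategy belongs to some $S^\nu$.

**Lemma 4.** *For every game in $\mathcal G_N$, the set $F(T)$ is a face of $S$. The mapping $x\mapsto\tilde x:=x-P_{F(T)}x$, where $P_{F(T)}$ is the metric projection, is affine and nonexpansive on $S$. Moreover:*

(a) *$\|\tilde v\|\le\|\tilde x\|$ for all $x\in S$ and $v\in Tx$.*

(b) *If $w,w'$ are pure and $\|\tilde w-\tilde w'\|<1$, then $\tilde w=\tilde w'$.*

(c) *If $w$ is pure and $q\in S^\nu$, then $\langle\tilde w,\tilde q\rangle\le(1-\nu/2)\|\tilde w\|^2$.*

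**Proof.** The mapping $T$ has finitely many values. By quasi-nonexpansiveness, it is therefore constant in a relative neighbourhood of each equilibrium.

Fix $p\in F(T)$ and put $\Phi=Tp$. The set $\{q\in\Phi:Tq=\Phi\}$ contains $p$, and its closure consists of equilibria. By local constancy, it is open and closed in $\Phi$, so it equals $\Phi$. Thus $\Phi\subset F(T)$. For $v\in Tx$, we obtain
$$d(v,\Phi)\le\widehat H(Tx,TP_\Phi x)\le d(x,\Phi).\tag{9}$$
Now let $q\in F(T)$ and $x=(1-t)q+tP_\Phi q$. For small $t>0$ we have $q\in Tq=Tx$, so (9) gives $d(q,\Phi)\le(1-t)d(q,\Phi)$. Hence $F(T)=\Phi$, and (a) follows.

The face $\Phi$ consists of the profiles supported on certain sets $D_i\subset E_i$. Put $d_i=\#D_i$ and $t_i(x)=\sum_{a\notin D_i}x(i,a)$. Then
$$\tilde x(i,a)=\begin{cases}x(i,a),&a\notin D_i,\\-t_i(x)/d_i,&a\in D_i.\end{cases}$$
Indeed, this vector is orthogonal to $\Phi-\Phi$, and subtracting it from $x$ gives a point of $\Phi$. The formula shows that $x\mapsto\tilde x$ is affine and proves (b). The complement of a metric projection onto a closed convex set is always nonexpansive.

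We check (c) player by player. A player whose strategy in $w$ lies in $D_i$ contributes zero to both sides. A player using $a\notin D_i$ contributes $1+1/d_i$ to $\|\tilde w\|^2$. The contribution of this player to $\langle\tilde w,\tilde q\rangle$ is
$$\frac1{d_i}\Big(1+\sum_{a'\in D_i}\big(q(i,a)-q(i,a')\big)\Big)\le1+\frac1{d_i}-\nu\le\Big(1-\frac\nu2\Big)\Big(1+\frac1{d_i}\Big).\qquad\square$$

We consider (2) with arbitrary selections $v_n\in Tx_n$ under the following conditions, where $\epsilon>0$ and $\nu\in(0,1]$ are fixed:

- **(A1)** The game belongs to $\mathcal G_N$, $x_0,x_1\in S$, $\operatorname{dom}B_1\subset S$ and $F(T)\subset\Omega$.
- **(A2)** Each $f_n$ maps $S$ into $S^\nu$.
- **(A3)** $0<\alpha_n\le1/2$, $\beta_n\ge\epsilon$, $\xi\delta_n\ge\epsilon$ and $\alpha_n+\beta_n+\delta_n=1$.
- **(A4)** $\theta_n\ge0$ and $\theta_n\|x_n-x_{n-1}\|\le\alpha_n^2$.

These conditions give $u_n,x_n\in S$ and $\epsilon\le1/2$. Put
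$$V_n=d(x_n,F(T))^2,\qquad b=\frac{40}{\epsilon\nu}.$$

**Lemma 5.** *Under* (A1)–(A4)*, for each $n\ge1$ there are a pure profile $w_n\in Tx_n$ and a number $\Delta_n\ge0$ such that*
$$V_{n+1}\le V_n-\nu\alpha_n\Big(V_n-\frac{bN\alpha_n}2\Big)-\frac\epsilon8\Delta_n\tag{10}$$
*and*
$$\begin{gathered}0\le V_n-\|\tilde w_n\|^2\le\Delta_n,\qquad\|\tilde w_n-\tilde x_n\|\le2\sqrt{\Delta_n},\\\|\tilde w_n-\tilde x_{n+1}\|\le\sqrt{\Delta_n}+\alpha_n\sqrt{2N}.\end{gathered}\tag{11}$$

**Proof.** Write $\alpha=\alpha_n$, $q=f_n(x_n)$ and $x_{n+1}=\alpha q+(1-\alpha)h$. The diameter of $S$ is at most $\sqrt{2N}$. Lemma 1, applied to $P_{F(T)}x_n$, and (A4) give
$$\|\tilde u_n\|^2\le(\sqrt{V_n}+\alpha^2)^2\le V_n+4N\alpha^2.$$

Express $v_n=\sum_w\pi_ww$ as a convex combination of pure profiles in $Tx_n$. Then $h$ is a convex combination of $x_n$, $u_n$ and these profiles. The weight of $x_n$ is at least $\epsilon$, and that of $w$ is at least $\epsilon\pi_w$. By Lemmas 2 and 4(a),
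$$\|\tilde h\|^2\le V_n+4N\alpha^2-\epsilon\sum_w\pi_w\Big[V_n-\|\tilde w\|^2+\|\tilde w-\tilde h\|^2+\|\tilde x_n-\tilde h\|^2\Big].$$
Let $w_n$ minimize the bracket, and let $\Delta_n$ be the minimum. Then (11) follows from Lemma 4(a), the triangle inequality and $\|x_{n+1}-h\|\le\alpha\sqrt{2N}$.

By Lemma 4(a) and (c),
$$\langle\tilde h,\tilde q\rangle\le(1-\nu/2)V_n+\sqrt{2N\Delta_n}.$$
Expanding $V_{n+1}=\|(1-\alpha)\tilde h+\alpha\tilde q\|^2$ and using $\alpha\le1/2$, we get
$$V_{n+1}\le\big[(1-\alpha)^2+(2-\nu)\alpha(1-\alpha)\big]V_n+6N\alpha^2-\frac\epsilon4\Delta_n+2\alpha\sqrt{2N\Delta_n}.$$
The coefficient of $V_n$ equals $1-\nu\alpha-(1-\nu)\alpha^2\le1-\nu\alpha$. The last term is at most $\epsilon\Delta_n/8+16N\alpha^2/\epsilon$. Since $6+16/\epsilon\le20/\epsilon=\nu b/2$, this proves (10). □

**Theorem 2.** *Assume* (A1)–(A4) *and let $\alpha_n=2/(\nu n+4)$. Then the sequence generated by* (2) *satisfies*
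$$d(x_n,F(T))^2\le\frac{80N}{\epsilon\nu^2n}\quad\text{for all }n\ge1.$$

**Proof.** We show that $V_n\le bN\alpha_n$ by an induction of the type used in [6]. For $n=1$, this follows from $V_1\le2N$ and $b\alpha_1\ge2$. If it holds for $n$, then (10) gives
$$V_{n+1}\le bN\alpha_n\Big(1-\frac{\nu\alpha_n}2\Big)\le\frac{bN\alpha_n}{1+\nu\alpha_n/2}=bN\alpha_{n+1}.$$
Finally, $bN\alpha_n\le80N/(\epsilon\nu^2n)$. □

By Lemma 4, $V_n<1$ implies $Tx_n\subset F(T)$. Theorem 2 guarantees this after $O(N)$ steps. A different choice of weights reaches the order of the lower bound.

**Theorem 3.** *There are a constant $C=C(\epsilon,\nu)$ and a sequence $\{\alpha_n\}\subset(0,1/2]$ depending only on $N,\epsilon,\nu$, with $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$, such that under* (A1)–(A4)
$$Tx_n\subset F(T)\quad\text{for all }n\ge C\sqrt N.$$
*In particular, $v_n$ is an exact Nash equilibrium for all such $n$.*

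**Proof.** Put $\sigma=\epsilon/128$, $k_0=\lfloor\sqrt N\rfloor$ and $n_1=\lceil80\sqrt N/(\epsilon\nu^2\sigma)\rceil$. For $n<n_1$, use the weights of Theorem 2. Then $V_{n_1}\le\sigma(k_0+1)$.

Next, run stages $k=k_0,k_0-1,\dots,1$. Stage $k$ has $\ell_k+1$ steps with the constant weight $\alpha=\sigma k/(bN)$, where
$$\rho_k=\frac{\nu\sigma^2k^2}{2bN}<1,\qquad\ell_k=\Big\lceil\frac8\epsilon\log\frac1{\rho_k}\Big\rceil.$$
We claim that if stage $k$ starts with $V_n\le\sigma(k+1)$, then it ends with a value at most $\sigma k$.

Suppose not. By (10), the inequality $V_n\le\sigma k$ persists during the stage once it holds. Thus $V_n>\sigma k$ throughout, and (10) gives
$$V_{n+1}\le V_n-\rho_k-\epsilon\Delta_n/8\tag{12}$$
at each step. The total decrease is less than $\sigma$, so $\Delta_n<1/16$ at each step. For two consecutive steps of the stage, (11) yields
$$\|\tilde w_{n+1}-\tilde w_n\|<\frac34+\alpha\sqrt{2N}\le\frac34+\frac{\sqrt2\,\sigma}b<1.$$
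By Lemma 4(b), $\tilde w_n$ is constant during the stage. Hence the numbers $g_n=V_n-\|\tilde w_n\|^2\in[0,\Delta_n]$ satisfy, by (12),
$$g_{n+1}\le(1-\epsilon/8)g_n-\rho_k$$
for consecutive steps. At the last step of the stage, this gives
$$g_n\le\tfrac1{16}(1-\epsilon/8)^{\ell_k}-\rho_k<0.$$
This contradiction proves the claim.

Since
$$\sum_{k=1}^{k_0}\log\frac N{k^2}\le2\int_0^{\sqrt N}\log\frac{\sqrt N}t\,dt=2\sqrt N,$$
the last stage ends by step $C(\epsilon,\nu)\sqrt N$, with $V_n\le\sigma$. From then on, take $\alpha_n=\min\{\sigma/(bN),1/n\}$. By (10), the bound $V_n\le\sigma<1$ persists. Lemma 4(a) and (b) show that every pure profile in $Tx_n$ lies in $F(T)$, and so does their convex hull. □

**Remark 1.** Condition (A4) is satisfied by the explicit choice of $\theta_n$ in Remark 1 of [11]. The mappings $f_n$ need not be contractive or convergent. We also do not assume the endpoint condition $Tp=\{p\}$, which is used implicitly in (17) of [11].

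**Remark 2.** The strategies in $D_i$ give player $i$ equal pay-offs near an equilibrium, and hence everywhere, because pay-offs are polynomials. If no player has two such duplicate strategies, then $F(T)$ is a singleton. In that case, $F(T)\subset\Omega$ is exactly the assumption $F(T)\cap\Omega\ne\emptyset$ of [11].

**Corollary 1.** *Let $Q(N)$ be the least number of queries with which a deterministic algorithm finds an exact Nash equilibrium of every game in $\mathcal G_N$. There is an absolute constant $C$ such that*
$$\lfloor\sqrt N/100\rfloor\le Q(N)\le C\sqrt N.$$
*If $n+1\le\sqrt N/100$, then*
$$\frac N{10^4(n+1)}\le\inf\ \sup_{\mathcal G_N}\ d(x^{n+1},F(T))^2\le\frac{640N}{n+1},$$
*where the infimum is over deterministic algorithms with $n$ queries.*

**Proof.** The lower bounds follow from Theorem 1(a). For the upper bounds, let $B_1$ be the normal cone operator of $S$ and let $B_2=0$, so that $\Omega=S$. Let each $f_n$ be constantly equal to the uniform profile, and take $\theta_n=0$, $\xi=1/2$ and $\beta_n=\delta_n=(1-\alpha_n)/2$. Then (2) makes one query per step, and Theorems 2 and 3 apply with $\nu=1$ and $\epsilon=1/8$. □

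**Remark 3.** For randomized algorithms that must find an exact equilibrium with probability at least $2/3$, our bounds have orders $(N/\log N)^{1/3}$ and $N^{1/2}$. We do not know the exact order in that case.

## 4. Applications

We now use these results to separate the roles of the ingredients of (2). Throughout this section, $B_1$ is the normal cone operator of $S$ and $B_2=0$. Thus $u_n=P_Sy_n$, and the split data carry no information about the equilibrium.

### 4.1. The Inertial Term

Suppose that the starting points are fixed in advance. Let the parameters, anchors and selections in (2) be chosen by any deterministic rule from the iterates and best responses seen so far, with all iterates in $S$. The resulting method is an algorithm in the sense of Definition 2. This remains true if (A4) is dropped, if several inertial terms are used, or if $T$ is evaluated at an extrapolated point of $S$.

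Theorem 1(a) applies to all these variants, whereas the upper bounds in Corollary 1 were obtained with $\theta_n=0$. Hence inertia can improve the two worst-case quantities in that corollary by at most an absolute constant factor.

### 4.2. The Viscosity Term

The anchor is more important. The next example shows that Theorems 2 and 3 have no analogue for $\nu=0$, even with three players.

**Example 1.** Let $E_i=\{0,1\}$, write a profile as $t=(t_1,t_2,t_3)\in[0,1]^3$, and fix $\kappa\in(0,1)$. Strategy 0 pays zero. Strategy 1 pays the three players, respectively,
$$-1,\qquad t_3+\kappa t_1-1-\kappa^2,\qquad t_2+\kappa t_1-1-\kappa^2.$$
At an equilibrium $t_1=0$, which makes the other two pay-offs negative. Hence $F(T)=T0=\{0\}$.

If 1 is a best response of player 2, then $t_3^2\ge2t_3-1\ge1+2\kappa^2-2\kappa t_1$. The symmetric statement holds for player 3. So if 1 is a best response for $k\in\{1,2\}$ players, then
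$$|t|^2\ge k+(t_1-k\kappa)^2+k(2-k)\kappa^2\ge k.$$
Thus the game belongs to $\mathcal G_3$.

Run (2) under (A3), with arbitrary inertia, $x_0=x_1=(1,1,1)$ and the constant anchor $(0,1,1)$. Given $n$, choose $\kappa<\epsilon^n$. We have $T(t_1,1,1)=\{(0,1,1)\}$ whenever $t_1>\kappa$. Since $\beta_j\ge\epsilon$, induction shows that for $j\le n$ the first coordinate of $x_j$ is at least $\epsilon^{j-1}$, while the other two equal 1. Therefore $d(x_n,F(T))^2\ge4$, and no rate holds uniformly on $\mathcal G_3$.

### 4.3. Games with Convex Strategy Sets

Theorem 3 of [11] is formulated for compact convex strategy sets. The rate in Theorem 2 does not extend to general concave pay-offs on such sets.

**Example 2.** Two players choose $s_1,s_2\in[0,1]$, and player $i$ receives $-(s_i-(1-\kappa)s_{3-i})^2$, where $\kappa\in(0,1)$. Then $T(s_1,s_2)=(1-\kappa)(s_2,s_1)$ is a contraction with fixed point 0.

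Run (2) without inertia, with starting point and constant anchor $(1/2,1/2)$. Then $x_j=(t_j,t_j)$, where $t_j\le1/2$ and $t_{j+1}\ge t_j-\kappa/2$. Given $n$, the choice $\kappa=1/(2n)$ yields $t_n\ge1/4$. Thus the iteration has no uniform rate on these games, although its anchor is the centre of $S$.

## References

1. Nash, J. Non-cooperative games. *Ann. Math.* **1951**, *54*, 286–295.
2. Babichenko, Y. Query complexity of approximate Nash equilibria. *J. ACM* **2016**, *63*, 36.
3. Goldberg, P.W.; Marmolejo-Cossío, F.J. Learning convex partitions and computing game-theoretic equilibria from best response queries. *arXiv* **2018**, arXiv:1807.06170.
4. Halpern, B. Fixed points of nonexpanding maps. *Bull. Am. Math. Soc.* **1967**, *73*, 957–961.
5. Moudafi, A. Viscosity approximation methods for fixed-points problems. *J. Math. Anal. Appl.* **2000**, *241*, 46–55.
6. Sabach, S.; Shtern, S. A first order method for solving convex bilevel optimization problems. *SIAM J. Optim.* **2017**, *27*, 640–660.
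7. Lieder, F. On the convergence rate of the Halpern-iteration. *Optim. Lett.* **2021**, *15*, 405–418.
8. Park, J.; Ryu, E.K. Exact optimal accelerated complexity for fixed-point iterations. In *Proceedings of the 39th International Conference on Machine Learning*, 2022.
9. Vlatakis-Gkaragkounis, E.-V.; Xiong, P. On the complexity of finding fixed points for set-valued contractions. *arXiv* **2026**, arXiv:2609.14101.
10. Shehu, Y.; Agbebaku, D. On split inclusion problem and fixed point problem for multi-valued mappings. *Comput. Appl. Math.* **2017**, *37*.
11. Phairatchatniyom, P.; Kumam, P.; Cho, Y.J.; Jirakitpuwapat, W.; Sitthithakerngkiet, K. The modified inertial iterative algorithm for solving split variational inclusion problem for multi-valued quasi nonexpansive mappings with some applications. *Mathematics* **2019**, *7*, 560.
12. Nemirovsky, A.S.; Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization*; Wiley: New York, NY, USA, 1983.
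13. Jones, L.K. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Ann. Stat.* **1992**, *20*, 608–613.
14. Yao, A.C. Probabilistic computations: Toward a unified measure of complexity. In *Proceedings of the 18th Annual Symposium on Foundations of Computer Science*, 1977; pp. 222–227.
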